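# Left-hand side perturbations and the Hölder threshold in Mairhuber's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For continuous data, uniqueness of best uniform approximation from a space of dimension $n\ge2$ forces the domain to embed in a circle. We determine how much smoothness removes this obstruction on every infinite compact set $T\subset\mathbb R^d$. Put
$$\alpha_{n,d}=\frac{n(d-1)-1}{n(d-1)+1},$$
and let $0<\alpha\le1$. If $\alpha>\alpha_{n,d}$, then after almost every polynomial perturbation of degree at most $2n$ of $n$ given $\mathcal C^{1,1}$ functions, every $\mathcal C^{1,\alpha}$ function has a unique best approximation on $T$ from their span. No regularity of $T$ is assumed. If $n,d\ge2$ and $\alpha<\alpha_{n,d}$, there is a compact $T\subset\mathbb R^d$ on which no $n$-dimensional space of $\mathcal C^{1,\alpha}$ functions has this property.

For linear semi-infinite programs with $n\ge2$ variables and a fixed nonzero cost, the threshold is $\alpha_{n-1,d}$. Above it, almost every such perturbation of a $\mathcal C^{1,1}$ left-hand side gives at most one solution for all $\mathcal C^{1,\alpha}$ right-hand sides at once. Below it, for a suitable index set, this fails on an open set of left-hand sides. The critical exponents themselves are not decided.

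**Mathematics Subject Classification (2020):** *Primary:* 90C34, 41A52; *Secondary:* 49K40, 41A63, 52A20.

**Key words:** Semi-infinite optimization, generic uniqueness, Chebyshev approximation, Haar condition, cap covering.

## 1 Introduction

Let $T\subset\mathbb R^d$ be an infinite compact set and let $0<\alpha\le1$. We write $\mathcal C^{1,\alpha}$ for the functions on $\mathbb R^d$, scalar or vector valued, whose first derivatives are locally $\alpha$-Hölder. Given $c\in\mathbb R^n\setminus\{0\}$, $a:\mathbb R^d\to\mathbb R^n$ and $b:\mathbb R^d\to\mathbb R$, consider
$$P(a,b):\qquad \inf\ c'x\quad\text{s.t.}\quad a(t)'x\ge b(t),\ t\in T.$$

Daniilidis, Goberna, López and Lucchetti [6] studied this problem, for continuous data, when only $a$ is perturbed. Uniqueness of the optimal solution is central to their analysis. We ask whether one small perturbation of $a$ can secure uniqueness for *every* right-hand side. The two approximation problems in [6, Example 1.2] show what is at stake. Throughout, $u_x(t):=a(t)'x$.

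**Example 1.1 (uniform approximation).** Given $f$, consider
$$Q(a,f):\qquad \min_{x\in\mathbb R^n}\ \max_{t\in T}|f(t)-u_x(t)|.$$
Perturbing the left-hand side means perturbing the approximating space. Haar [10] characterized the continuous $a$ for which $Q(a,f)$ has a unique solution for all continuous $f$. By the theorem of Mairhuber [13] and Curtis [5], such an $a$ can exist for $n\ge2$ only if $T$ is homeomorphic to a subset of a circle. So for continuous data no perturbation helps on a square or a ball.

**Example 1.2 (one-sided $L_1$ approximation).** Let $\mu$ be a finite positive Borel measure on $T$ with infinite support. Minimizing $\int(u_x-f)\,d\mu$ subject to $u_x\ge f$ on $T$ is the problem $P(a,f)$ with $c=\int a\,d\mu$. Here the cost changes together with $a$.

The answer for $\mathcal C^{1,\alpha}$ data is governed by the number
$$\alpha_{n,d}:=\frac{n(d-1)-1}{n(d-1)+1}<1.$$

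1. Let $\alpha>\alpha_{n,d}$, let $T$ be arbitrary, and let $\bar a\in\mathcal C^{1,1}$. For almost every polynomial map $p$ of degree at most $2n$, the problem $Q(\bar a+p,f)$ has a unique solution for all $f\in\mathcal C^{1,\alpha}$ (Corollary 3.3).
2. Let $n,d\ge2$ and $\alpha<\alpha_{n,d}$. There is a compact $T\subset\mathbb R^d$ such that, for *every* $a\in\mathcal C^{1,\alpha}$, some $f\in\mathcal C^{1,\alpha}$ has several best approximations (Theorem 4.4).
3. For $P(a,b)$ with $n\ge2$, generic uniqueness for all $b\in\mathcal C^{1,\alpha}$ holds on every $T$ if $\alpha>\alpha_{n-1,d}$. It fails on some $T$ if $\alpha<\alpha_{n-1,d}$ (Corollary 3.3 and Theorem 4.5).

In particular, every infinite compact subset of a Euclidean space carries spaces of every finite dimension with unique best approximation to all $\mathcal C^{1,1}$ functions. Already in the plane, $\mathcal C^{1,1}$ cannot be replaced in this statement by any $\mathcal C^{1,\alpha}$ with $\alpha<1$.

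There are several precedents. Generic uniqueness under perturbations of the matrix of a finite linear program is treated in [12]. Collatz [4] proved uniqueness of the best affine approximation to differentiable functions on strictly convex planar domains. Rivlin and Shapiro [16] showed that this does not extend to polynomials of higher degree. Garkavi [9] and Kroó [11] characterized the spaces giving uniqueness for differentiable functions of one and two variables, and Proposition 2.2 is a version of their criteria for arbitrary compact sets. The influence of smoothness on uniqueness is also discussed in [17]. We know of no earlier existence theorem of this kind on arbitrary compact sets, nor of an earlier threshold.

The proofs build on two known ideas. The positive part adapts the cap covering method of Ewald, Larman and Rogers [7], as developed in [15, 8]. In finite-dimensional normed spaces that method yields Chebyshev subspaces [7, 19]. The negative part uses a Cantor construction in the style of Whitney [18], made stable under perturbations as in the theory of blenders and persistent tangencies [2, 1].

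Section 2 expresses uniqueness in terms of $a$ alone. Sections 3 and 4 treat exponents above and below the threshold. Section 5 compares the results with the continuous case.

## 2 Characterizations of uniqueness

We write $x'y$ for the scalar product, $\|\cdot\|$ for the Euclidean norm, $B(r)$ for the closed ball of radius $r$ about the origin, and $\operatorname{vol}$ for Lebesgue measure. For $t\in T$ define the convex cone
$$N(t):=\{\nu\in\mathbb R^d:\ \exists\, C\ge0\text{ with }\nu'(y-t)\le C\|y-t\|^{1+\alpha}\ \ \forall y\in T\}.$$
Since $T$ is bounded, only the points $y$ near $t$ matter. Taylor's formula gives
$$\varphi\in\mathcal C^{1,\alpha},\quad \varphi(t)=\max_T\varphi\quad\Longrightarrow\quad\nabla\varphi(t)\in N(t).\tag{1}$$

We call $t\in T$ a *singular zero* of $u\in\mathcal C^{1,\alpha}$ if
$$u(t)=0\quad\text{and}\quad\nabla u(t)\in N(t)-N(t).$$
The following condition on $a\in\mathcal C^{1,\alpha}$, which depends on $T$ and $\alpha$, replaces Haar's.

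**(H)** *Whenever $x\neq0$ and $t_1,\dots,t_k$ are distinct singular zeros of $u_x$, the vectors $a(t_1),\dots,a(t_k)$ are linearly independent.*

These vectors lie in $x^\perp$. Hence (H) allows at most $n-1$ singular zeros, and if (H) fails, it fails with some $k\le n$.

**Lemma 2.1.** *Let $t_1,\dots,t_k$ be distinct singular zeros of $u\in\mathcal C^{1,\alpha}$, and let $\sigma_i\in\{-1,1\}$. There are $f\in\mathcal C^{1,\alpha}$ and $\varepsilon>0$ such that $f(t_i)=\sigma_i$ for all $i$, and $|f|\le1$, $|f-\varepsilon u|\le1$ on $T$.*

*Proof.* Write $\sigma_i\nabla u(t_i)=\nu_i-\tilde\nu_i$ with $\nu_i,\tilde\nu_i\in N(t_i)$, and put
$$s_i(y):=C\|y-t_i\|^{1+\alpha}-\nu_i'(y-t_i).$$
For large $C$ we have $s_i\ge0$ and $s_i+\sigma_iu\ge0$ on $T$. Choose $\varepsilon>0$ with $\varepsilon s_i\le1$ and $\varepsilon|u|\le1$ on $T$. Take smooth functions $\chi_i:\mathbb R^d\to[0,1]$ with disjoint supports and $\chi_i(t_i)=1$, and set
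$$f:=\sum_i\sigma_i\chi_i\,(1-\varepsilon s_i).$$
On $T\cap\operatorname{supp}\chi_i$, for $\theta\in\{0,1\}$,
$$-1\le\sigma_i(f-\theta\varepsilon u)\le1-\varepsilon(s_i+\theta\sigma_iu)\le1.$$
Outside these supports $f=0$. $\square$

**Proposition 2.2 (Characterization of unique approximation).** *Let $a\in\mathcal C^{1,\alpha}$. Then $Q(a,f)$ has a unique solution for every $f\in\mathcal C^{1,\alpha}$ if and only if $a$ satisfies* (H).

*Proof.* Assume (H). If $u_x$ vanishes on $T$, then every point of $T$ is a singular zero by (1), so $x=0$. Thus $Q(a,f)$ is solvable, and its solution is unique when the optimal value $e$ is zero.

Let $e>0$, and let $x_0,x_1$ be optimal. By the classical characterization of best approximations [3, Chapter 3], there are distinct $t_i\in T$ and $\lambda_i\ne0$ with
$$\sum_i\lambda_ia(t_i)=0,\qquad (f-u_{x_0})(t_i)=e\operatorname{sign}\lambda_i.$$
Then $\sum_i\lambda_i(f-u_{x_1})(t_i)=e\sum_i|\lambda_i|$, which forces $(f-u_{x_1})(t_i)=e\operatorname{sign}\lambda_i$. Apply (1) to the two functions $(\operatorname{sign}\lambda_i)(f-u_{x_j})$, $j=0,1$. It follows that each $t_i$ is a singular zero of $u_{x_1-x_0}$. Hence $x_1=x_0$.

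Conversely, suppose that $\sum_i\lambda_ia(t_i)=0$, where $\lambda_i\ne0$, $x\neq0$, and the $t_i$ are distinct singular zeros of $u_x$. Apply Lemma 2.1 with $\sigma_i=\operatorname{sign}\lambda_i$. Every $z\in\mathbb R^n$ satisfies $\sum_i\lambda_i(f-u_z)(t_i)=\sum_i|\lambda_i|$, so the optimal value is at least $1$. It is attained at both $0$ and $\varepsilon x$. $\square$

For $n\ge2$, let $\Pi$ be an $(n-1)\times n$ matrix whose rows form an orthonormal basis of $c^\perp$.

**Proposition 2.3 (Uniqueness in $P(a,b)$).** *Let $n\ge2$ and $a\in\mathcal C^{1,\alpha}$.*

(A) *If $\Pi a$ satisfies* (H), *then $P(a,b)$ has at most one optimal solution for every $b\in\mathcal C^{1,\alpha}$.*

(B) *Suppose that $c=\sum_i\lambda_ia(t_i)$, where $\lambda_i>0$ and the $t_i$ are distinct singular zeros of some $u_x$ with $x\ne0$. Then $P(a,b)$ has several optimal solutions for some $b\in\mathcal C^{1,\alpha}$.*

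*Proof.* (A) Let $x_0,x_1$ be optimal. The origin lies in the convex hull of $-c$ and the vectors $a(t)$ with $t$ active at $x_0$. Otherwise, separation and compactness would give a feasible descent direction. Since $c\ne0$, we obtain
$$\sum_{i=1}^k\lambda_ia(t_i)=\lambda_0c,\qquad k\ge1,\quad\lambda_0\ge0,\quad\lambda_1,\dots,\lambda_k>0,$$
with distinct $t_i$ active at $x_0$. Multiplying by $x:=x_1-x_0\in c^\perp$ shows that the $t_i$ are also active at $x_1$. By (1), applied to $b-u_{x_j}$, they are singular zeros of $u_x=(\Pi a)'\Pi x$. As $\sum_i\lambda_i\Pi a(t_i)=0$, condition (H) gives $\Pi x=0$. Thus $x=0$.

(B) Apply Lemma 2.1 with all $\sigma_i=1$, and put $b=f-1$. Both $0$ and $\varepsilon x$ are feasible and have cost zero. Every feasible $z$ satisfies $c'z\ge\sum_i\lambda_ib(t_i)=0$. $\square$

## 3 Uniqueness above the threshold

We first measure the set of possible pairs $(t,\nabla u(t))$ at singular zeros. For $q\in\mathbb N$ put
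$$N_q(t):=\{\nu\in B(q):\ \nu'(y-t)\le q\|y-t\|^{1+\alpha}\ \ \forall y\in T\}.$$
Let $T_q$ be the set of $t\in T$ such that $N_q(t)$ contains a unit vector, and let
$$E_q:=(T\times\{0\})\cup\{(t,\nu_1-\nu_2):\ t\in T_q,\ \nu_1,\nu_2\in N_q(t)\}.$$
The sets $E_q$ are compact and increase with $q$. Their union is $\{(t,\nu):t\in T,\ \nu\in N(t)-N(t)\}$.

The next lemma is a Hölder counterpart of the covering estimates in [7, 15, 8]. The sets $M(z)$ in its proof play the role of Macbeath regions.

**Lemma 3.1 (Covering of differences of normals).** *For each $q$ there is a constant $C$ with the following property. For every $\delta\in(0,1)$ there are finitely many points $\tau_\beta\in\mathbb R^d$ and symmetric convex bodies $V_\beta\supset B(\delta)$ such that*
$$\sum_\beta\operatorname{vol}V_\beta\le C\delta^{-(1-\alpha)(d-1)},\tag{2}$$
*and each $(t,\nu)\in E_q$ satisfies, for some $\beta$,*
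$$\|t-\tau_\beta\|\le C\delta,\qquad\nu\in CV_\beta,\qquad|\nu'(t-\tau_\beta)|\le C\delta^{1+\alpha}.\tag{3}$$

*Proof.* For $T\times\{0\}$, take a $\delta$-net of $T$ with $O(\delta^{-d})$ points and $V_\beta=B(\delta)$. It remains to treat the pairs with $t\in T_q$. Put $R:=\delta^{1-\alpha}\in[\delta,1]$ and $r:=R/(2q)$.

*Step 1: neighborhoods of $T_q$.* Split $T_q$ into finitely many pieces of diameter at most $(4q)^{-1/\alpha}$, so that on each piece $N_q(t)$ contains a unit vector within $1/4$ of a fixed unit vector $e$. Two points $t,y$ of the same piece satisfy $|e'(y-t)|\le\|y-t\|/2$. So each piece lies on a Lipschitz graph over $e^\perp$, and
$$\operatorname{vol}\big(2T_q+B(2R)\big)\le CR.\tag{4}$$

*Step 2: a convex potential.* Define
$$h_0(w):=\max_{y\in T}\big(w'y-\tfrac12\|y\|^2\big),\qquad h(z):=\min_w\big(h_0(w)+\tfrac12\|z-w\|^2\big).$$
The Moreau envelope $h$ is convex and has a $1$-Lipschitz gradient [14]. For $t\in T$ put
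$$H_t(z):=h(z)-z't+\|t\|^2.$$
From $h_0(w)\ge w't-\frac12\|t\|^2$ we get $H_t\ge0$.

If $\nu\in N_q(t)$ and $y\in T$, then
$$r\nu'(y-t)\le\tfrac12\delta^{1-\alpha}\|y-t\|^{1+\alpha}\le\tfrac12\big(\delta^2+\|y-t\|^2\big).$$
Hence $h_0(t+r\nu)\le(t+r\nu)'t-\frac12\|t\|^2+\frac12\delta^2$. Taking $w=t+r\nu$ in the definition of $h$ gives
$$H_t(2t+r\nu)\le\tfrac12\delta^2\qquad(\nu\in N_q(t)).\tag{5}$$

*Step 3: the covering.* For $z\in\mathbb R^d$ let
$$M(z):=\{v\in B(R):\ h(z+v)+h(z-v)-2h(z)\le\delta^2\}.$$
This is a symmetric convex body containing $B(\delta)$. Choose a maximal family of points $z_\beta\in2T_q+B(R)$ such that the sets $z_\beta+\frac12M(z_\beta)$ are pairwise disjoint. The family is finite. Put
$$\tau_\beta:=\nabla h(z_\beta),\qquad V_\beta:=R^{-1}M(z_\beta).$$
By (4), $\sum_\beta\operatorname{vol}V_\beta\le CR^{1-d}$, which is (2).

*Step 4: verification of (3).* Let $t\in T_q$ and $\nu=\nu_1-\nu_2$ with $\nu_1,\nu_2\in N_q(t)$. Write $H=H_t$ and $z=2t+\frac r2(\nu_1+\nu_2)$. The functions $H$ and $h$ have the same second differences. So (5) and $H\ge0$ yield
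$$\tfrac r2\nu\in M(z),\qquad H(z)\le\tfrac12\delta^2,\qquad H\le2\delta^2\ \text{ on }z+M(z).$$

By maximality, $z+\frac12v_1=z_\beta+\frac12v_2$ for some $\beta$, some $v_1\in M(z)$ and some $v_2\in M(z_\beta)$. For $v\in M(z)$ we have
$$z_\beta+\tfrac13v=\tfrac23\big(z+\tfrac12(v_1+v)\big)+\tfrac13(z_\beta-v_2).$$
Moreover $H(z_\beta-v_2)\le\delta^2+2H(z_\beta)$, because $H\ge0$. By convexity,
$$H(z_\beta+\tfrac13v)\le\tfrac53\delta^2+\tfrac23H(z_\beta).$$
Taking $v=0$ gives $H(z_\beta)\le5\delta^2$. Therefore
$$0\le H\le5\delta^2\quad\text{on }z_\beta+\tfrac13M(z).$$

This has two consequences. First, the second difference of $h$ at $z_\beta$ along $v/3$ is at most $10\delta^2$, so $M(z)\subset30M(z_\beta)$ by convexity. Second, since $\nabla H(z_\beta)=\tau_\beta-t$, we have
$$|(\tau_\beta-t)'v|\le15\delta^2\qquad(v\in M(z)).$$
Now $M(z)$ contains $B(\delta)$ and $R\nu/(4q)$. We conclude that
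$$\|t-\tau_\beta\|\le15\delta,\qquad\nu\in120qV_\beta,\qquad|\nu'(t-\tau_\beta)|\le60q\,\delta^{1+\alpha}.\qquad\square$$

A finite-dimensional space $\mathcal P$ of polynomials on $\mathbb R^d$ *interpolates at $n$ points* if its members realize arbitrary values and gradients at any $n$ distinct points. The polynomials of degree at most $2n-1$ have this property: multiply $\prod_{j\ne i}\|t-t_j\|^2$ by affine functions and add.

**Theorem 3.2 (Genericity of (H)).** *Let $T\subset\mathbb R^d$ be compact, $n\ge1$, and $\alpha\in(0,1]$ with $\alpha>\alpha_{n,d}$. Let $\mathcal P$ interpolate at $n$ points, and let $\bar a:\mathbb R^d\to\mathbb R^n$ be of class $\mathcal C^{1,1}$. Then $\bar a+p$ satisfies* (H) *for Lebesgue almost every $p\in\mathcal P^n$.*

*Moreover, for $2\le m\le\infty$, the maps satisfying* (H) *form a dense $G_\delta$ subset of $\mathcal C^m(\mathbb R^d,\mathbb R^n)$, endowed with local uniform convergence of derivatives.*

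*Proof.* For $k\le n$ and $q\in\mathbb N$, let $Z_{k,q}$ be the set of maps $a$ for which there are unit vectors $x\in\mathbb R^n$, $\lambda\in\mathbb R^k$ and pairs $(t_i,\nu_i)\in E_q$, $i=1,\dots,k$, such that
$$\|t_i-t_j\|\ge1/q\ \ (i\ne j),\qquad u_x(t_i)=0,\qquad\nabla u_x(t_i)=\nu_i,\qquad\sum_i\lambda_ia(t_i)=0.$$
Condition (H) fails exactly on the union of the sets $Z_{k,q}$. By compactness, each of them is closed under local $\mathcal C^1$ convergence. So both assertions follow if, for each ball $\mathcal B\subset\mathcal P^n$, the set
$$Z:=\{p\in\mathcal B:\bar a+p\in Z_{k,q}\}$$
is null. Below, $C$ denotes constants independent of $\delta$ and of $p\in\mathcal B$.

For small $\delta$, apply Lemma 3.1. Fix also $\delta$-nets of the unit spheres of $\mathbb R^n$ and $\mathbb R^k$, with at most $C\delta^{-(n-1)}$ and $C\delta^{-(k-1)}$ points.

Let $p\in Z$ and $a=\bar a+p$, with $x,\lambda,t_i,\nu_i$ as above. Choose net points $\hat x,\hat\lambda$ within $\delta$ of $x,\lambda$, and indices $\beta_i$ satisfying (3) for $(t_i,\nu_i)$. The points $\tau_{\beta_i}$ are within distance $1$ of $T$ and are $1/(2q)$-separated. Let $A$ be the $n\times k$ matrix with columns $a(\tau_{\beta_i})$. Since $a\in\mathcal C^{1,1}$,
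$$u_x(\tau_{\beta_i})=\nu_i'(\tau_{\beta_i}-t_i)+O(\delta^2)=O(\delta^{1+\alpha}).$$
Thus $\|A'x\|\le C\delta^{1+\alpha}$, and clearly $\|A\lambda\|\le C\delta$. Writing $\hat x'A\hat\lambda=x'A\hat\lambda+(\hat x-x)'A\hat\lambda$ and using $V_\beta\supset B(\delta)$, we get
$$\|A'\hat x\|\le C\delta,\quad\|A\hat\lambda\|\le C\delta,\quad|\hat x'A\hat\lambda|\le C\delta^{1+\alpha},\quad\nabla u_{\hat x}(\tau_{\beta_i})\in CV_{\beta_i}.\tag{6}$$

Now fix $\hat x,\hat\lambda,\beta_1,\dots,\beta_k$, and estimate the measure of the $p\in\mathcal B$ satisfying (6). The affine map
$$p\mapsto\big(a(\tau_{\beta_i}),Da(\tau_{\beta_i})\big)_{i\le k}$$
is onto. The smallest singular value of its linear part is bounded below, because the points range over a compact set of configurations of distinct points. So it suffices to bound the volume of the corresponding bounded set of values and derivatives.

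Use orthonormal bases beginning with $\hat x$ and $\hat\lambda$. Then (6) says that the corner entry of $A$ is $O(\delta^{1+\alpha})$, and that the other $n+k-2$ entries of its first row and column are $O(\delta)$. It also says that the first row of $Da(\tau_{\beta_i})$ lies in $CV_{\beta_i}$. The measure in question is therefore at most
$$C\,\delta^{1+\alpha}\,\delta^{n+k-2}\prod_{i=1}^k\operatorname{vol}V_{\beta_i}.$$

Summing over the two nets and over the indices, and using (2), we obtain
$$\operatorname{vol}Z\le C\,\delta^{\,1+\alpha-k(d-1)(1-\alpha)}.$$
The exponent is positive, since $k\le n$ and $\alpha>\alpha_{n,d}$. Let $\delta\to0$. $\square$

**Corollary 3.3 (Uniqueness for all right-hand sides).** *Let $T\subset\mathbb R^d$ be infinite and compact, $0<\alpha\le1$ and $\bar a\in\mathcal C^{1,1}$. For almost every polynomial map $p:\mathbb R^d\to\mathbb R^n$ of degree at most $2n$, the map $a=\bar a+p$ has the following properties.*

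(i) *If $\alpha>\alpha_{n,d}$, then $Q(a,f)$ has a unique solution for every $f\in\mathcal C^{1,\alpha}$.*

(ii) *If $n\ge2$ and $\alpha>\alpha_{n-1,d}$, then for the fixed cost $c\neq0$, $P(a,b)$ has at most one optimal solution for every $b\in\mathcal C^{1,\alpha}$.*

(iii) *If $n\ge2$ and $\alpha>\alpha_{n-1,d}$, then for the fixed measure $\mu$, the problem of Example 1.2 has at most one solution for every $f\in\mathcal C^{1,\alpha}$.*

*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most $2n$. Statement (i) follows from Theorem 3.2 and Proposition 2.2. For (ii), apply Theorem 3.2 to $\Pi\bar a$, note that $p\mapsto\Pi p$ maps $\mathcal P^n$ linearly onto $\mathcal P^{n-1}$, and use Proposition 2.3(A).

For (iii), let $\mathcal P_0\subset\mathcal P$ consist of the polynomials with zero integral. It interpolates at $n$ points, because $\prod_i\|t-t_i\|^2$ has positive integral and vanishes with its gradient at each $t_i$. Write $p=w+p_0$ with $w\in\mathbb R^n$ and $p_0\in\mathcal P_0^n$. The cost $c=\int a\,d\mu$ depends only on $w$, and it is nonzero except for one value of $w$. For each other $w$, the map $\Pi a$ satisfies (H) for almost every $p_0$.

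The set of $p$ for which $c\ne0$ and $\Pi a$ violates (H) is an $F_\sigma$ set, by the compactness argument used for $Z_{k,q}$. Fubini's theorem and Proposition 2.3(A) finish the proof. $\square$

## 4 Nonuniqueness below the threshold

In this section $d\ge2$ and $0<\alpha<\alpha_{n,d}$. With $j:=d-1$, this means
$$nj(1-\alpha)>1+\alpha.\tag{7}$$

We construct a hypersurface whose $n$-fold product has tangencies that survive perturbation. Each of the $n$ factors corrects its own part of a gradient, while all of them share the correction of a single value. This sharing is the source of (7).

**Lemma 4.1 (Persistent tangency).** *Let $n\ge1$ and $L\ge1$, and assume* (7). *There are a function $g\in\mathcal C^{1,\alpha}$ on $\mathbb R^j$, $2$-periodic in each variable, and numbers $G\ge\max\{1,\sup|g|\}$ and $\varepsilon>0$ with the following property.*

*Let $\Phi(s,z)$ be of class $\mathcal C^1$ on the cube $[-G,G]^{nj}\times[-G,G]^n$. Suppose that*

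- *$|\Phi(0)|\le L$, and all first partial derivatives of $\Phi$ are bounded by $L$;*
- *$|\partial\Phi/\partial z_i|\ge1/L$ for $i=1,\dots,n$;*
- *$\nabla\Phi$ has $\alpha$-Hölder constant at most $\varepsilon$.*

*Then the function $F(s):=\Phi(s,g(s_1),\dots,g(s_n))$, where $s=(s_1,\dots,s_n)$, vanishes together with its gradient at some $s\in(-1,1)^{nj}$.*

*Proof. Labels.* Let $J$ be a large integer, and put
$$\eta:=\frac1{2J},\qquad\theta:=\Big(\frac{\eta^{1+\alpha}}3\Big)^{1/n},\qquad\Lambda:=3njL\,\eta^{-1-\alpha}.$$
Define the finite sets
$$\mathcal V:=\bigcup_{i=1}^n\Big(\frac{\theta^i}L\mathbb Z\cap[-L\theta^{i-1},L\theta^{i-1}]\Big),\qquad\Xi:=\Big(\frac{\eta^\alpha}2\mathbb Z\cap[-L^2,L^2]\Big)^j.$$
Suppose that $1/L\le|\kappa_i|\le L$ for $i=1,\dots,n$. Rounding toward zero gives two facts.

(a) For $|\phi|\le1$ there are $v_1,\dots,v_n\in\mathcal V$ with $|\phi+\sum_i\kappa_iv_i|\le\eta^{1+\alpha}/3$. Indeed, choose them successively, so that the remainder after step $i$ is at most $\theta^i$.

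(b) For $\psi\in[-L,L]^j$ and each $i$, there is $\xi\in\Xi$ with $\|\psi+\kappa_i\xi\|_\infty\le L\eta^\alpha/2$.

The set $\mathcal V\times\Xi$ has $O(J^{j\alpha+(1+\alpha)/n})$ elements. By (7), we can fix $J$ so large that it has at most $J^j$ elements.

*The function $g$.* The cube of generation $0$ is $[-1,1]^j$. Split each cube of generation $k$, which has half-side $\eta^k$, into $J^j$ equal cubes, and shrink each of these by the factor $1/2$ about its center. The resulting cubes are its *children*, of generation $k+1$. Give each child $Q$, with center $s_Q$, a label $(v_Q,\xi_Q)\in\mathcal V\times\Xi$. Do this so that every label occurs among the children of every cube.

Take a smooth $\chi$ equal to $1$ on $[-1,1]^j$ and supported in $(-2,2)^j$. Set
$$g_k(s):=\sum_{Q\text{ of generation }k+1}\chi\Big(\frac{s-s_Q}{\eta^{k+1}}\Big)\Big(\Lambda\eta^{k(1+\alpha)}v_Q+\eta^{k\alpha}\xi_Q'(s-s_Q)\Big),$$
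and extend $g_k$ periodically. The summands have disjoint supports, so
$$|g_k|\le C\eta^{k(1+\alpha)},\qquad\|\nabla g_k\|\le C\eta^{k\alpha},\qquad\|\nabla^2g_k\|\le C\eta^{k(\alpha-1)}.$$
The partial sums $S_k:=g_0+\dots+g_{k-1}$, with $S_0=0$, converge in $\mathcal C^1$ to a function $g$. Since $0<\alpha<1$,
$$\|\nabla g(s)-\nabla g(\tilde s)\|\le C\sum_k\min\{\eta^{k\alpha},\ \eta^{k(\alpha-1)}\|s-\tilde s\|\}\le C\|s-\tilde s\|^\alpha.$$
Each $S_k$ is affine on every cube of generation $k$. Let $G\ge1$ bound all $|S_k|$.

*The tangency.* Put $F_k(s):=\Phi(s,S_k(s_1),\dots,S_k(s_n))$. We choose inductively $n$ cubes of generation $k$ whose centers $s=(s_1,\dots,s_n)$ satisfy
$$|F_k(s)|\le\Lambda\eta^{k(1+\alpha)},\qquad\|\nabla F_k(s)\|_\infty\le L\eta^{k\alpha}.\tag{8}$$
This holds for $k=0$.

Assume (8), and let $\kappa_i$ be the value of $\partial\Phi/\partial z_i$ at $(s,S_k(s_1),\dots,S_k(s_n))$. Consider one child of each of the $n$ cubes, with centers $\tilde s_i$ and labels $(v_i,\xi_i)$. Because $S_k$ is affine on the parents, Taylor's formula gives
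$$F_{k+1}(\tilde s)=F_k(s)+\Lambda\eta^{k(1+\alpha)}\sum_i\kappa_iv_i+\nabla F_k(s)'(\tilde s-s)+O(\varepsilon\eta^{k(1+\alpha)}),$$
$$\nabla_{s_i}F_{k+1}(\tilde s)=\nabla_{s_i}F_k(s)+\eta^{k\alpha}\kappa_i\xi_i+O(\varepsilon\eta^{k\alpha}).$$
The implied constants depend on the construction of $g$, but not on $k$, $\Phi$ or $\varepsilon$.

Select the labels by (a) and (b). In the first formula, the sum of the first two terms is then at most $\frac13\Lambda\eta^{(k+1)(1+\alpha)}$ in absolute value. The third term obeys the same bound, by (8) and the choice of $\Lambda$. In the second formula, the sum of the first two terms has $\|\cdot\|_\infty$-norm at most $\frac12L\eta^{(k+1)\alpha}$. So (8) holds for $k+1$, provided that $\varepsilon$ is small enough, independently of $k$.

The nested cubes shrink to a point at which $F$ and $\nabla F$ vanish. $\square$

We now place these hypersurfaces around a fixed grid. Let $D\subset[0,1]$ be the middle-thirds Cantor set. Writing $y^{(l)}$ for the $l$-th coordinate of $y$, put
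$$Y_l:=\{y\in[0,1]^d:\ y^{(i)}\in D\ \ \forall i\ne l\},\qquad Y_l^\circ:=\{y\in Y_l:\ y^{(l)}\notin D\},\qquad Y:=\bigcup_{l=1}^dY_l.$$
Near a point of $Y_l^\circ$, the set $Y$ coincides with $Y_l$.

Given $a$, let
$$\Delta(t_1,\dots,t_n):=\det\big(a(t_1),\dots,a(t_n)\big).$$
We write $\nabla_i\Delta$ for the gradient with respect to $t_i$, and $\partial_{i,l}\Delta$ for its $l$-th component. Suppose that $\Delta=0$ and $\nabla\Delta\ne0$ at some point. Then the matrix has rank $n-1$, and its cofactor matrix is $x\lambda'$ with $x,\lambda\neq0$. Thus
$$u_x(t_i)=0,\qquad\sum_i\lambda_ia(t_i)=0,\qquad\nabla_i\Delta=\lambda_i\nabla u_x(t_i).\tag{9}$$

We call $y=(y_1,\dots,y_n)$ a *transversal zero* of $\Delta$ if, for some $l$, the $y_i$ are distinct points of $Y_l^\circ$, $\Delta(y)=0$, and $\partial_{i,l}\Delta(y)\ne0$ for all $i$.

**Proposition 4.2 (The index set).** *Let $n\ge1$ and assume* (7). *There is a compact set $T\supset Y$ with the following property. If $a:\mathbb R^d\to\mathbb R^n$ is of class $\mathcal C^{1,\alpha}$ and $y$ is a transversal zero of $\Delta$, then every neighborhood of $y$ contains a tuple of distinct points $t_1,\dots,t_n\in T$ that are singular zeros of one function $u_x$ with $x\ne0$.*

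*Proof.* For $m\in\mathbb N$, let $g^m,G_m,\varepsilon_m$ be given by Lemma 4.1 with $L=m$. Put $\delta_m:=5^{-m}$, and choose $\rho_m>0$ with
$$\sqrt d\,(G_m+1)\rho_m\le\delta_m/4,\qquad\rho_m^\alpha\le\varepsilon_m/m.$$
Let $l\in\{1,\dots,d\}$ be congruent to $m$ modulo $d$. Write $t=(t^*,t^{(l)})$, where $t^*$ collects the other coordinates, and define
$$\Gamma_m:=\Big\{t:\ \tfrac12\delta_m\le\operatorname{dist}(t,Y)\le2\delta_m,\quad t^{(l)}/\rho_m-g^m(t^*/\rho_m)\in\mathbb Z\Big\}.$$
The sets $\Gamma_m$ lie in disjoint shells that shrink to $Y$. Hence $T:=Y\cup\bigcup_m\Gamma_m$ is compact.

Near a point $t\in\Gamma_m$ with $\frac12\delta_m<\operatorname{dist}(t,Y)<2\delta_m$, the set $T$ is the graph of a single $\mathcal C^{1,\alpha}$ function. So $N(t)$ contains the normal line to that graph.

Let $y$ be a transversal zero, with associated index $l$. Take a product $O$ of small disjoint balls centered at the $y_i$. Choose $L_0\geq1$ such that, on $O$, the first partial derivatives of $\Delta$ and the Hölder constant of $\nabla\Delta$ are bounded by $L_0$, and $|\partial_{i,l}\Delta|\ge1/L_0$ for all $i$.

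By (9) there is $u=u_x$, with $x\ne0$, such that $u(y_i)=0$ and $\partial_lu(y_i)\ne0$. Near $y_i$, the zero set of $u$ is a graph over the coordinates $t^*$. Move one of those coordinates to a nearby value outside $D$. This gives an arc of zeros of $u$ that joins $y_i$ to a point outside $Y$ and stays in the ball of half the chosen radius.

Consequently, for every large $m\equiv l\pmod d$, these arcs contain points $\tau_i$ with $\operatorname{dist}(\tau_i,Y)=\delta_m$. All $a(\tau_i)$ lie in $x^\perp$, so $\Delta(\tau_1,\dots,\tau_n)=0$.

In the coordinates $(t^*,t^{(l)})$, choose $o_i\in\rho_m\big((2\mathbb Z)^j\times\mathbb Z\big)$ with $\|o_i-\tau_i\|_\infty\le\rho_m$. Put
$$\Phi(s,z):=\rho_m^{-1}\,\Delta\big(o_1+\rho_m(s_1,z_1),\dots,o_n+\rho_m(s_n,z_n)\big).$$
On the cube of half-side $G_m$, the $i$-th argument stays within $\delta_m/4$ of $\tau_i$. In particular, the tuple of arguments lies in $O$ for large $m$. Moreover $|\Phi(0)|\le ndL_0$, and $\nabla\Phi$ has Hölder constant at most $L_0\rho_m^\alpha$. So Lemma 4.1 applies once $m\ge ndL_0$.

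We obtain points $t_i=o_i+\rho_m(s_i,g^m(s_i))\in\Gamma_m$, interior to the shell, such that $\Delta(t_1,\dots,t_n)=0$ and each $\nabla_i\Delta$ is normal to $\Gamma_m$ at $t_i$. These gradients are nonzero. By (9), applied at $(t_1,\dots,t_n)$, the $t_i$ are singular zeros of a common $u_{\tilde x}$ with $\tilde x\ne0$. $\square$

To reach every $a$, and not only a generic one, we must produce a transversal zero.

**Lemma 4.3 (Existence of a transversal zero).** *Let $n\ge2$, and let $a\in\mathcal C^{1,\alpha}$ satisfy* (H) *on a compact set $T\supset Y$. Then $\Delta$ has a transversal zero.*

*Proof.* We use twice the following observation. If a $\mathcal C^1$ function vanishes on a relatively open subset of a product of intervals and copies of $D$, then so does its gradient. Together with (H), this gives:

$(*)$ *If $V\neq\emptyset$ is relatively open in $D^d$ or in some $Y_l$, then $a(V)$ spans $\mathbb R^n$.*

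*Step 1.* We claim that $a$ and $\partial_la$ are independent at some point of some $Y_l$. Suppose not. By $(*)$, there is a cube, centered at a point of $D^d$, on which $a$ does not vanish. Two points of $D^d$ in this cube are joined within it by segments of $Y$, changing one coordinate at a time. Along each segment the line $\mathbb Ra$ is constant. This contradicts $(*)$, since $n\ge2$.

By continuity, $a$ and $\partial_la$ are independent on a nonempty relatively open set $W\subset Y_l^\circ$.

*Step 2.* For each $i<n$, the condition
$$\det\big(a(y_1),\dots,a(y_{n-1}),\partial_la(y_i)\big)\ne0\tag{10}$$
holds on an open dense subset of $W^{n-1}$. For density, keep $y_i$ fixed and move the other points one at a time, using $(*)$. Fix a tuple satisfying (10) for all $i<n$.

The function $u:=\Delta(y_1,\dots,y_{n-1},\cdot)$ vanishes at $y_1$, and $\partial_lu(y_1)\ne0$. So it has a zero near $y_1$ on each nearby line parallel to the $l$-th axis. Since $d\ge2$ and $D$ is perfect, we find a zero $y_n\in W$, distinct from $y_1,\dots,y_{n-1}$, with $\partial_lu(y_n)\ne0$.

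*Step 3.* Near this tuple, the equation $\Delta=0$ determines $y_n^{(l)}$ as a $\mathcal C^1$ function of the remaining coordinates $\omega$. On this graph,
$$a(y_n)=\sum_{i<n}\gamma_i(\omega)\,a(y_i)$$
with $\gamma_i$ of class $\mathcal C^1$. For $i<n$, the derivative $\partial_{i,l}\Delta$ equals $-\gamma_i$ times the determinant in (10).

Let $\Omega$ be the set of nearby $\omega$ for which all $y_i$ lie in $W$. It is relatively open in a product of intervals and copies of $D$. It suffices to find $\omega\in\Omega$ at which every $\gamma_i$ is nonzero.

Choose $\bar\omega\in\Omega$ such that $I:=\{i:\gamma_i(\bar\omega)\ne0\}$ has the largest possible size. Then $\gamma_i=0$ on $\Omega$ near $\bar\omega$ for $i\notin I$. Suppose that $|I|\le n-2$. Choose $x\ne0$ orthogonal, at $\bar\omega$, to $\partial_la(y_n)$ and to all $a(y_i)$ with $i\in I$. The identity
$$u_x(y_n)=\sum_{i\in I}\gamma_i(\omega)\,u_x(y_i)$$
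holds on $\Omega$ near $\bar\omega$. By the initial observation, it may be differentiated at $\bar\omega$. At that point $u_x(y_i)=0$ for $i\in I\cup\{n\}$, and $\partial_lu_x(y_n)=0$.

Differentiation with respect to $y_i$, for $i\in I$, gives $\gamma_i\nabla u_x(y_i)=0$. Differentiation with respect to the free coordinates of $y_n$ gives $\nabla u_x(y_n)=0$. So the points $y_i$, $i\in I\cup\{n\}$, are singular zeros of $u_x$ with linearly dependent images. This contradicts (H). Hence $|I|=n-1$. $\square$

**Theorem 4.4 (Mairhuber's obstruction for $\mathcal C^{1,\alpha}$ data).** *Let $n,d\ge2$ and $0<\alpha<\alpha_{n,d}$. There is an infinite compact set $T\subset\mathbb R^d$ such that, for every $a:\mathbb R^d\to\mathbb R^n$ of class $\mathcal C^{1,\alpha}$, the problem $Q(a,f)$ has several solutions for some $f\in\mathcal C^{1,\alpha}$.*

*Proof.* Take $T$ from Proposition 4.2. If some $a$ satisfied (H), then Lemma 4.3 would give a transversal zero. Proposition 4.2 would then give $n$ distinct singular zeros of one $u_x$ with $x\ne0$, which (H) forbids. Now apply Proposition 2.2. $\square$

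**Theorem 4.5 (Stable nonuniqueness in $P(a,b)$).** *Let $n,d\ge2$, $c\ne0$ and $0<\alpha<\alpha_{n-1,d}$. There are a compact set $T\subset\mathbb R^d$ and a polynomial map $\bar a$ with the following property. If $a\in\mathcal C^{1,\alpha}$ is sufficiently close to $\bar a$ in the $\mathcal C^1$ norm on a fixed ball around $T$, then for some $b\in\mathcal C^{1,\alpha}$ the problem $P(a,b)$ satisfies the Slater condition and has several optimal solutions.*

*Proof.* Take $T$ from Proposition 4.2, with $n-1$ in place of $n$. Fix distinct points $y_1,\dots,y_{n-1}\in Y_1^\circ$. By interpolation, choose a polynomial map $\bar a$ with $c'\bar a\equiv1$ such that:

- the vectors $\Pi\bar a(y_i)$ have sum zero and span a hyperplane $\xi^\perp$ of $\mathbb R^{n-1}$;
- $\partial_1(\xi'\Pi\bar a)(y_i)\ne0$ for all $i$.

Then $y$ is a transversal zero of the determinant associated with $\Pi\bar a$.

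If $a$ is close to $\bar a$, then moving $y_1$ slightly along the first axis gives a transversal zero for $\Pi a$. Proposition 4.2 provides nearby points $t_i\in T$ that are singular zeros of some $u_x$ with $0\ne x\in c^\perp$. The vectors $\Pi a(t_i)$ are dependent and close to the $\Pi\bar a(y_i)$. So they satisfy a linear relation with coefficients $\lambda_i$ close to $1$.

Since $c'a>0$ on $T$, the vector $\sum_i\lambda_ia(t_i)$ is a positive multiple of $c$. Proposition 2.3(B) now gives $b$. A large multiple of $c$ is a Slater point. $\square$

## 5 Hölder vs. continuous data

### 5.1 Uniform approximation

For continuous data, the existence of a space of dimension $n\ge2$ with unique best approximations imposes a severe topological restriction on $T$. For $\mathcal C^{1,\alpha}$ data and $n,d\ge2$, the results above give a dichotomy:

1. if $\alpha>\alpha_{n,d}$, there is no restriction on $T$, and a generic smooth space works;
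2. if $\alpha<\alpha_{n,d}$, some compact sets carry no such space, even if its members are only required to be $\mathcal C^{1,\alpha}$.

For example, the threshold for planar sets is $1/3$ when $n=2$ and $1/2$ when $n=3$. For each $\alpha<1$ and each $n>(1+\alpha)/(1-\alpha)$, the obstruction occurs on some planar compact set.

### 5.2 Semi-infinite programs

The results of [6] concern one continuous right-hand side. In Corollary 3.3(ii) the data are smoother, and a single null set of perturbations serves for all right-hand sides. No constraint qualification is needed there. Theorem 4.5 shows that the threshold does not improve under the Slater condition.

### 5.3 Remaining questions

We do not know what happens at $\alpha=\alpha_{n,d}$. At that exponent the estimate in Theorem 3.2 is only a bound by a constant, and the count of labels in Lemma 4.1 fails. We have not proved that the exponent in Corollary 3.3(iii) is sharp. Finally, Theorem 3.2 gives a dense $G_\delta$ set, and we do not know whether its interior is dense for every compact $T$.
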